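# High dimensional semiparametric discriminant analysis without eigenvalue conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a logarithmic factor, the minimax excess risk of sparse discriminant analysis under the transnormal model with an arbitrary correlation matrix. If the discriminant direction has $s$ nonzero entries and $l_1$ norm $L$, the rate is $\{s\log(ep/s)+L\}/n$. The second term is the cost of the unknown transformations. Every linear rule that estimates each transformation from its own margin pays at least the order $\min(1,L^2/n)$. We construct a corrected rule that attains the minimax rate up to the logarithmic factor.

Keywords: Bayes rule, Collinearity, Gaussian copula, Minimax rate, Monotone transformation, Sparsity.

## 1. Introduction

Features in high dimensional classification are often strongly dependent. Neighbouring points of a spectrum or a curve are nearly collinear, and two classes may differ mainly in a contrast of small variance. For Gaussian classes $N(\mu_x,\Sigma)$ and $N(\mu_y,\Sigma)$ in fixed dimension this does no harm, because Fisher's rule is affine invariant. In high dimensions one usually assumes that $\Sigma^{-1}(\mu_y-\mu_x)$ has at most $s$ nonzero entries (Cai & Liu, 2011). For well conditioned $\Sigma$, bounded separation and $\log(p/s)\asymp\log p$, Cai & Zhang (2019) showed that the minimax excess risk is then of order $s\log p/n$.

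Lin & Jeon (2003) relaxed normality by requiring it only after unknown monotone transformations of the features. Han et al. (2013), Mai & Zou (2015) and Jiang & Leng (2016) carried this model to high dimensions. All three estimate each transformation from the corresponding margin and then fit a sparse linear rule. Jiang & Leng (2016) proved consistency of their semiparametric linear programming discriminant (SLPD) rule when the eigenvalues of the latent correlation matrix are bounded away from zero and infinity. They also asked for an extension to discretized curves, where that assumption fails.

In this paper we find the cost of the unknown transformations when the eigenvalues are unrestricted. The cost can be polynomial in $n$, and marginal estimation does not attain it.

### 1.1. The transnormal model

We write $|v|_q$ for the $l_q$ norm of a vector and $|v|_0$ for the size of its support. The standard normal distribution function and density are $\Phi$ and $\phi$.

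Observations $X$ and $Y$ from the two classes satisfy
$$h(X)\sim N(0,\Gamma),\qquad h(Y)\sim N(\mu,\Gamma).$$
Here $h(z)=(h_1(z_1),\dots,h_p(z_p))^T$, the $h_j$ are unknown, differentiable and strictly increasing, and $\Gamma$ is a nonsingular correlation matrix. A decreasing $h_j$ can be replaced by $-h_j$. Put
$$\beta=\Gamma^{-1}\mu,\qquad |b|_\Gamma=(b^T\Gamma b)^{1/2},\qquad \Delta=|\beta|_\Gamma .$$
The class distributions are $P_X$ and $P_Y$, and $P=(P_X+P_Y)/2$. Expectations over a new observation are written $E_X$ and $E_P$, and $\|\cdot\|_2$ is the norm of $L^2(P_X)$. Finally, $\Lambda(t)=1/(1+e^{-t})$.

### 1.2. Discriminant analysis under collinearity

The Bayes rule chooses class Y when $D(z)=\beta^T\{h(z)-\mu/2\}$ is positive, and its risk is $R=\Phi(-\Delta/2)$. Let $R_n$ be the misclassification rate of a rule, given training samples whose sizes are of order $n$. Since $dP_Y/dP_X=e^D$,
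$$R_n-R=\tfrac12E_X\big[\,|e^D-1|\,;\ \text{the rule disagrees with the Bayes rule}\,\big].\tag{1}$$
Fix $0<B\le U$ and let
$$\Theta(s,L)=\{(h,\mu,\Gamma):\ B\le\Delta\le U,\ |\beta|_0\le s,\ |\beta|_1\le L\}.$$
Under the side conditions given in the theorems, we prove three statements about this class.

* A rank-based rule has excess risk $O_P[\{s\log(ep/s)+L\log^8n\}/n]$ (Theorem 2).
* No rule improves on the order $\{s\log(ep/s)+L\}/n$ (Theorem 3).
* No rule that is linear in marginally estimated transformations improves on the order $\min(1,L^2/n)$, however its coefficients are chosen (Theorem 4).

For example, take $p=3$ and $L=\sqrt n$. With $h$ known, the excess risk is of order $1/n$. With $h$ unknown, the optimal order is $n^{-1/2}$ up to logarithms, and the three high dimensional rules cited above are inconsistent.

A heuristic explains the term $L/n$. The error of a normal score resembles a Brownian bridge of size $n^{-1/2}$, so it contributes $L^2/n$ to the squared error of $D$. Fitting $m$ further parameters to this error reduces its contribution to $L^2/(nm)$ at a cost of $m/n$. The best choice is $m=L$.

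The condition of Jiang & Leng (2016) is $|\beta|_1^2/\Delta^2=o(\sqrt n/\log p)$. For bounded $\Delta$ it requires $|\beta|_1=o(n^{1/4})$, whereas here $|\beta|_1$ may be nearly of order $n$. Zhao & Wegkamp (2014) and Cai & Zhang (2021) bounded the excess risk in related copula models under conditions on the precision matrix. Mai et al. (2023) and Zhao (2026) sharpened the theory of normal scores. The latter estimates $|b|_\Gamma$ within order $|b|_1\{(\log p+\log\log n)/n\}^{1/2}$ for every $\Gamma$, a bound that is informative for $b=\beta$ only below $|\beta|_1\asymp\sqrt n$. For a fixed copula, joint estimation is known to reduce the asymptotic variance of the estimated margins (Klaassen & Wellner, 1997; Chen et al., 2006). To our knowledge, neither the term $L/n$ nor the polynomial loss of marginal rules has been identified before.

## 2. Estimation method

We observe independent samples of sizes $n_1$ and $n_2$ from the two classes, and make two assumptions.

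**Assumption 1.** $B\le\Delta\le U$. In particular $|\mu|_\infty\le U$.

**Assumption 2.** $n_1\asymp n_2$.

Let $n=\lfloor\min(n_1,n_2)/6\rfloor$ and $\ell=\log n$. Form six disjoint blocks, each with $n$ observations from each class. This section uses the first three.

Constants $c,C$ may depend on $B$, on $U$, on constants implied in the hypotheses, and on a confidence level $\alpha$ when one is present. They never depend on $h,\Gamma,p,s$ or $L$, and $O_P$ is uniform in the same sense. We take $n$ sufficiently large throughout.

**Scores.** Let $K$ be the power of two in $[n/\ell^2,2n/\ell^2)$. Let $\hat F_j,\hat G_j$ be the empirical distribution functions of feature $j$ in the two classes of block 1. Divide the line into $K$ cells by
$$k_j(t)=\max\big[1,\lceil K\{\hat F_j(t)+\hat G_j(t)\}/2\rceil\big].$$
Following the median estimator of Jiang & Leng (2016), let $\hat\mu_j$ be $\Phi^{-1}\{\hat F_j(\hat G_j^{-1}(1/2))\}$ truncated to $[-U,U]$. Let $Q_a(x)$ be the quantile of order $x/K$ of $\frac12N(0,1)+\frac12N(a,1)$. The score of cell $k$ is $q_{jk}=Q_{\hat\mu_j}(k-1/2)$.

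**Corrections.** For $\gamma\in\mathbb R^K$ define
$$[\gamma]=\max_{k\ne k'}\frac{\min(\bar k,\bar k')\,|\gamma_k-\gamma_{k'}|}{|k-k'|^{1/2}},\qquad \bar k=\min(k,K+1-k).$$
The error of the scores will turn out to be bounded in this seminorm. Let $w_{jk}$ be the fraction of class X in block 1 that falls in cell $k$ of feature $j$, and let
$$W_j=\Big\{\gamma:\ \sum_kw_{jk}\gamma_k=\sum_kw_{jk}q_{jk}\gamma_k=0\Big\}.$$
Let $\mathcal F$ consist of the functions
$$f(z)=b_0+\sum_{j=1}^p(b_jq_j+\gamma_j)_{k_j(z_j)},\qquad\gamma_j\in W_j,$$
identified with their coefficients, and put $J(f)=\sum_{j=1}^p(|b_j|+[\gamma_j])$. Let $\mathcal G$ be the subspace on which $b_0=\dots=b_p=0$.

**The rule.** The tuning parameters are $L\ge1$ and a target accuracy $r$. Let $C_1$ be a large constant depending only on $U$, and let $T=\ell^{3/4}$. On block 2 define
$$\mathcal L_n(f)=\frac1{2n}\sum_{i=1}^n\{\varphi(-f(X_i))+\varphi(f(Y_i))\},\qquad\varphi(t)=\log(1+e^{-t})+(|t|-T)_+ .$$
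Let $\delta_i=2^i\sqrt r$, and let $i^*$ be the first index with $\delta_{i^*}\ge1/\ell$. Compute, over $\mathcal F$,
$$f_0=\arg\min\{\mathcal L_n(f):J(f)\le C_1L\},\tag{2}$$
$$f_i=\arg\min\{J(f):\mathcal L_n(f)\le\mathcal L_n(f_0)+\delta_i^2\},\qquad1\le i\le i^*,\tag{3}$$
and set $f_{i^*+1}=0$. The values $J(f_i)$ are nonincreasing in $i$.

Next we remove the nonlinear part of each increment of this path. Let $\rho_\tau$ be Huber's loss, equal to $x^2/2$ for $|x|\le\tau$ and to $\tau|x|-\tau^2/2$ otherwise. With $\tau_i=\ell^2\delta_i$, compute
$$g_i=\arg\min\Big\{\sum_{X}\rho_{\tau_i}\big((f_i-f_{i+1}-g)(X)\big):\ g\in\mathcal G,\ J(g)\le C_1J(f_i)\Big\},\tag{4}$$
where the sum is over class X in block 3. Put $\tilde f=f_0-\sum_{i=0}^{i^*}g_i$.

The *corrected semiparametric discriminant* (CSD) rule classifies $z$ by the sign of $f_0(z)$ if $|f_0(z)|>1$, and by the sign of $\tilde f(z)$ otherwise. Problems (2)–(4) are convex programs of size polynomial in $n$ and $p$. Ties are broken by a fixed convention.

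Step (4) uses the orthogonality of linear and nonlinear functions of jointly Gaussian variables (Lancaster, 1957). It is related to the smallest additive principal components of Donnell et al. (1994).

The rule uses only order comparisons within features, which gives the following.

**Proposition 1.** *The distribution of $R_n$ for the CSD rule does not depend on $h$.*

In the analysis of the rule we therefore take $h$ to be the identity. All remaining proofs are in the supplementary material below. Put $\zeta=\ell^2/K\le\ell^4/n$.

**Lemma 1.** *Suppose $p\le n$. With probability at least $1-1/n$ over block 1, there is a linear map $f\mapsto A_f$ from $\mathcal F$ to the affine functions, vanishing on $\mathcal G$, for which $N_f=f-A_f$ has the following properties.*

*(a) $\|N_f\|_2\le CJ(f)$, and $|E_X(uN_f)|\le C\sqrt\ell\,\zeta J(f)\|u\|_2$ for every affine $u$.*

*(b) For an independent sample $Z_1,\dots,Z_n$ from either class and independent random signs $\sigma_i$,*
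$$E\sup_{J(f)\le1}\Big|n^{-1}\sum_i\sigma_iN_f(Z_i)\Big|\le C\zeta .$$

*(c) For each $f$ there is $g\in\mathcal G$ with $J(g)\le CJ(f)$ and $E_P|N_{f-g}|\le C\zeta J(f)$. Each function $a_0+a^Tz$ equals $A_f$ for some $f$ with $J(f)\le C|a|_1$ and $E_P|N_f|\le C\zeta|a|_1$. These constants depend only on $U$.*

*(d) If $0<\theta\le1$, $|v|_\infty\le\theta/\sqrt\ell$ and $|t|\le2$, then*
$$E_X\big[\min\{1,|N_f(Z+v)-N_f(Z)|^2\}\mid D=t\big]\le C\{1+\theta J(f)\}J(f)\,\ell/K .$$

Lemmas 2–4 are conditional on such a block 1. They assume that
$$\frac{p+L\ell^8}{n}\le r=o(\ell^{-2}),\qquad |b-\beta|_\Gamma^2=O(r)\ \text{ for some }b\text{ with }|b|_1\le L.\tag{5}$$
They involve the K-functional of interpolation theory (Bergh & Löfström, 1976),
$$\kappa=\min_b\{|b-\beta|_\Gamma+|b|_1/L\}\in(0,U],\qquad\bar\kappa=\max(\kappa,\sqrt r).$$

**Lemma 2.** *For each $\alpha>0$, with probability at least $1-\alpha$ over block 2,*
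$$E_P\{\Lambda(f_0)-\Lambda(D)\}^2\le Cr,\qquad\|A_{f_i}-D\|_2\le C\delta_i\quad(0\le i\le i^*),$$
$$\sum_{i=0}^{i^*}\{\delta_iJ(f_i)\}^{1/2}\le C(L\bar\kappa)^{1/2}.$$

A mean square bound does not give the same rate for (1), because the error might concentrate near the boundary $D=0$. The next two lemmas exclude this. The first gains a factor $\bar\kappa$, and the second loses a factor $\kappa$ in passing to the boundary. Write $N=N_{\tilde f}$, and $E_3$ for expectation over block 3.

**Lemma 3.** *On the event of Lemma 2, $E_3E_X\min(N^2,\bar\kappa|N|)\le C\bar\kappa\,\ell^2L\zeta$.*

**Lemma 4.** *For $|t|\le2$,*
$$E_X\{\min(N^2,\kappa^2)\mid D=t\}\le\frac{C\sqrt\ell}{\kappa}E_X\min(N^2,\kappa^2)+C\ell L\zeta .$$

**Theorem 1.** *Under Assumptions 1 and 2 and condition (5), the CSD rule satisfies $R_n-R=O_P(r)$.*

In particular, if $|\beta|_1\le L$, the excess risk is $O_P\{(p+L\log^8n)/n\}$ for every $\Gamma$, provided this rate is $o(\ell^{-2})$.

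## 3. A two-stage procedure

When $p$ is large we select features first, as in the two-stage SLPD rule of Jiang & Leng (2016). Let $C_2\ge1$ be a large constant depending only on $U$. The *two-stage CSD* (TCSD) rule is as follows.

(i) For each set $S$ of $s$ features, compute the solution $f_0^S$ of (2) from those features and blocks 1 and 2. Choose $\hat S$ to minimize, on block 3,
$$\sum_{i=1}^n\big[\Lambda(f_0^S(X_i))^2+\{1-\Lambda(f_0^S(Y_i))\}^2\big].$$

(ii) Apply the CSD rule to the features in $\hat S$, using blocks 4–6 and tuning parameters $(C_2L,C_2r)$.

In this section we assume
$$\frac{s\log(ep/s)+L\ell^8}{n}\le r=o(\ell^{-2}),\qquad|b-\beta|_\Gamma^2=O(r)\ \text{ for some }b\text{ with }|b|_0\le s,\ |b|_1\le L.\tag{6}$$
Under collinearity the support of $\beta$ need not be recoverable. The following property suffices.

**Proposition 2.** *For each $\alpha>0$, with probability at least $1-\alpha$ there is a vector $a$ supported on $\hat S$ with $|a|_1\le C_2L$ and $|a-\beta|_\Gamma^2\le Cr$.*

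**Theorem 2.** *Under Assumptions 1 and 2 and condition (6), the TCSD rule satisfies $R_n-R=O_P(r)$. In particular, with the smallest $r$ allowed by (6), uniformly over $\Theta(s,L)$,*
$$R_n-R=O_P\Big\{\frac{s\log(ep/s)+L\log^8n}{n}\Big\}.$$

Thus the Bayes risk is attained in the limit when $s\log(ep/s)=o(n/\log^2n)$ and $L=o(n/\log^{10}n)$. The Gaussian rate holds with no logarithmic loss when, in addition, $L\log^8n\le s\log(ep/s)$. Condition (6) does not require $\beta$ itself to be sparse or to have a small $l_1$ norm.

## 4. Lower bounds

We first consider arbitrary rules.

**Theorem 3.** *Let $2\le s\le p$ and $L\ge4B$. For every rule there is a model in $\Theta(s,L)$ under which, with probability at least $1/8$,*
$$R_n-R\ge c\min\Big[1,\ \frac Ln\min\big\{L,\sqrt{\log(2+n/L)}\big\}\Big].\tag{7}$$
*This remains true if $\mu$ and $\Gamma$ are known. If $s^2\log(ep/s)\le nL^2$, then for every rule there is also a model in $\Theta(s,L)$ under which $R_n-R\ge c\min\{1,s\log(ep/s)/n\}$ with probability at least $1/8$.*

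The last condition holds, for example, when $L\ge\sqrt s$ and $s\log(ep/s)\le n$. Theorems 2 and 3 then give the minimax rate, up to a logarithmic factor in its second term. By (7), some logarithmic factor is needed there.

Call a rule *marginal* if it chooses class Y exactly when
$$\hat b_0+\sum_j\hat b_j\hat h_j(z_j)>0,$$
where each function $\hat h_j$ is computed from the labels and feature $j$ alone. The coefficients may depend on all the data in any way. The one-stage and two-stage SLPD rules are marginal, as are the rules of Han et al. (2013) and Mai & Zou (2015).

**Theorem 4.** *Let $3\le s\le p$ and $L\ge4B$. For every marginal rule there is a model in $\Theta(s,L)$ under which, with probability at least $1/4$,*
$$R_n-R\ge c\min(1,L^2/n).$$

The proof uses three relevant features and smooth transformations within $O(n^{-1/2})$ of the identity. No choice of Winsorization, smoothing or penalty avoids this bound.

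The results can also be expressed through eigenvalues. Fix $s\ge3$, drop the $l_1$ constraint, and suppose the smallest eigenvalue of $\Gamma$ is at least $1/\lambda$, where $\lambda\to\infty$. Then $|\beta|_1\le U\sqrt{s\lambda}$, while the examples behind (7) and Theorem 4 have $\lambda\asymp L^2$. In the range of Theorem 2, the minimax rate is therefore $(\log p+\sqrt\lambda)/n$, up to a logarithmic factor on $\sqrt\lambda$. Marginal rules pay at least the order $\min(1,\lambda/n)$.

## 5. Discussion

Condition (6) applies directly to the discretized curves raised by Jiang & Leng (2016). As an example, let the latent process $Z(t)$, $0\le t\le1$, have $k\ge1$ mean square derivatives, with $E\{Z^{(k)}(t)-Z^{(k)}(t')\}^2\le C|t-t'|^{2\nu}$. Suppose the log likelihood ratio of the whole curve is a nonconstant affine function of $Z^{(k)}(t_0)$. We observe $p$ equally spaced values with nonsingular correlation matrix, each under its own unknown transformation.

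A difference quotient with step $\theta\ge1/p$ gives a vector $b$ with $|b|_0=k+1$, $|b|_1=O(\theta^{-k})$ and $|b-\beta|_\Gamma^2=O(\theta^{2\nu})$. Theorem 2 then yields
$$R_n-R=O_P\big\{(\log^8n/n)^{2\nu/(2\nu+k)}\big\}$$
on every grid of polynomial size with $p\ge n^{1/(2\nu+k)}$. We do not claim that this rate is optimal for a particular process.

The exact logarithmic factor in the minimax rate remains open, as does the case $\Delta\to\infty$. Our tuning uses $s$, $L$ and $U$. The first stage of the TCSD rule searches over subsets, so for $p\gg n$ we have not shown that the rate is attainable in polynomial time.

## References

Bergh, J. & Löfström, J. (1976). *Interpolation Spaces*. Springer.

Cai, T. & Liu, W. (2011). A direct estimation approach to sparse linear discriminant analysis. *J. Am. Statist. Assoc.* **106**, 1566-77.

Cai, T. & Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *J. R. Stat. Soc. Ser.* B **81**, 675-705.

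Cai, T. & Zhang, L. (2021). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Ann. Statist.* **49**, 1537-68.

Chen, X., Fan, Y. & Tsyrennikov, V. (2006). Efficient estimation of semiparametric multivariate copula models. *J. Am. Statist. Assoc.* **101**, 1228-40.

Donnell, D., Buja, A. & Stuetzle, W. (1994). Analysis of additive dependencies and concurvities using smallest additive principal components. *Ann. Statist.* **22**, 1635-68.

Han, F., Zhao, T. & Liu, H. (2013). CODA: High dimensional copula discriminant analysis. *J. Mach. Learn. Res.* **14**, 629-71.

Jiang, B. & Leng, C. (2016). High dimensional discrimination analysis via a semiparametric model. *Stat. Probab. Lett.* doi:10.1016/j.spl.2015.11.012.

Klaassen, C. & Wellner, J. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli* **3**, 55-77.

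Lancaster, H. (1957). Some properties of the bivariate normal distribution considered in the form of a contingency table. *Biometrika* **44**, 289-92.

Ledoux, M. & Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lin, Y. & Jeon, Y. (2003). Discriminant analysis through a semiparametric model. *Biometrika* **90**, 379-92.

Luce, R. & Tukey, J. (1964). Simultaneous conjoint measurement: a new type of fundamental measurement. *J. Math. Psychol.* **1**, 1-27.

Mai, Q., He, D. & Zou, H. (2023). Coordinatewise Gaussianization: theories and applications. *J. Am. Statist. Assoc.* **118**, 2329-43.

Mai, Q. & Zou, H. (2015). Sparse semiparametric discriminant analysis. *J. Multivariate Anal.* **135**, 175-88.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.

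Zhao, Y. & Wegkamp, M. (2014). Semiparametric Gaussian copula classification. arXiv:1411.2944.

## Supplementary material: proofs

We use the usual symmetrization and contraction inequalities (Ledoux & Talagrand, 1991), Bernstein's inequality (Massart, 2007), and the methods of Assouad and Fano (Tsybakov, 2009).

### S.1. A chaining bound

A *run* is a set of consecutive indices in $\{1,\dots,K\}$, identified with the union of its cells. Call $\gamma$ *regular* if $[\gamma]\le C$ and $|\gamma_{K/2}|\le CK^{-1/2}$. The following is a discrete form of the dyadic argument used in Young integration.

**Lemma 5.** *If $\gamma$ is regular, then $|\gamma_k|\le C\bar k^{-1/2}$, and for every $\nu\in\mathbb R^K$,*
$$|\gamma^T\nu|\le C\ell^2\max_{\text{runs }I}|I|^{-1/2}\Big|\sum_{k\in I}\nu_k\Big|.$$

*Proof.* For $m=1,2,4,\dots,K/2$, partition the indices into runs of length $m$. On each run let $\gamma^{(m)}$ be constant, equal to the value of $\gamma$ at the index of that run with the largest $\bar k$. Put $\gamma^{(K)}\equiv\gamma_{K/2}$, so that
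$$\gamma=\gamma^{(K)}+\sum_m(\gamma^{(m)}-\gamma^{(2m)}).$$
On the $i$th run of length $m$ from the nearer end, $\gamma^{(m)}-\gamma^{(2m)}$ is a constant of size at most $C/(i\sqrt m)$. Taking $i=\lceil\bar k/m\rceil$ and summing over $m$ proves the first bound. The same run contributes at most $C/i$ times the maximum in the second bound. Summing over $i$ and $m$, and adding the contribution of $\gamma^{(K)}$, proves that bound. ∎

### S.2. Proof of Lemma 1

*The cells.* With probability at least $1-1/n$, for every feature, class and interval, the probability $\pi$ of the interval and its frequency $\hat\pi$ in block 1 satisfy
$$|\hat\pi-\pi|\le C\big[\{\pi\log(np)/n\}^{1/2}+\log(np)/n\big].\tag{8}$$
To see this, apply Bernstein's inequality and a union bound to intervals whose endpoints are quantiles of order $i/n$. Every interval lies between two of these whose probabilities differ by at most $2/n$. This argument holds for every $p$.

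Now let $p\le n$, fix $j$, and omit it from subscripts where convenient. A run $I$ has pooled frequency within $1/n$ of $|I|/K$. Since $K\ell/n\to0$, (8) gives
$$\big|KP(I)-|I|\big|\le\tfrac12|I|^{1/2},\qquad K\Big|P_X(I)-\sum_{k\in I}w_k\Big|\le|I|^{1/2},\qquad|\hat\mu_j-\mu_j|\le K^{-1/2}.\tag{9}$$
For $|a|\le U$ and $x^*=\min(x,K-x)$, Mills' ratio gives
$$|Q_a(x)|\le C\sqrt{\log(K/x^*)},\qquad Q_a'(x)\asymp\frac1{x^*\{1+|Q_a(x)|\}},\qquad|Q_a''(x)|\le\frac C{(x^*)^2}.\tag{10}$$
Hence $[q]\le C\sqrt K$, and an interior cell $k$ has length between $c/(\bar k\sqrt\ell)$ and $C/\bar k$. The two end cells begin at distance $O(\sqrt\ell)$ from zero. Within them, the overshoot has an exponential tail, because the hazard rate is bounded below.

Let $\xi_k$ be the median of cell $k$ under $P$, and let $e_j(t)=\xi_{k_j(t)}-t$ be the rounding error. The preceding facts imply
$$E_P\{(1+|Z_j|)|e_j(Z_j)|\}\le C\ell^{3/2}/K,\qquad E_P|e_j(Z_j)|^m\le m!\,C^m/K\quad(m\ge2).\tag{11}$$

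*The vector $\xi-q$ is regular.* Write $\xi_k=Q_{\mu_j}(k-1/2+y_k)$. By (9),
$$|y_k-y_{k'}|\le\tfrac12|k-k'|^{1/2},\qquad|y_k|\le\tfrac12\min(\bar k^{1/2},\bar k-1/2).$$
We have $\xi_k-Q_{\mu_j}(k-1/2)=y_k\chi_k$, where $\chi_k=\int_0^1Q_{\mu_j}'(k-1/2+ty_k)\,dt$. By (10), $|\chi_k|\le C/\bar k$, and for $\bar k\le\bar k'$,
$$|\chi_k-\chi_{k'}|\le C\min(1/\bar k,|k-k'|/\bar k^2)\le C|k-k'|^{1/2}\bar k^{-3/2}.$$
Thus $(y_k\chi_k)$ is regular.

Also, $\partial_aQ_a(x)=\Lambda\{aQ_a(x)-a^2/2\}$. Evaluated at the points $k-1/2$, this is a bounded vector with seminorm at most $C\sqrt K$. Integrating from $\hat\mu_j$ to $\mu_j$ shows that $(Q_{\mu_j}(k-1/2)-q_k)$ is regular. Hence so is $\xi-q$.

*The decomposition.* The weights $w_k$ sum to one and are at most $3/K$, and consecutive scores differ by at least $1/K$. So the weighted variance of $q$ is bounded below. By (10), its weighted second moment is bounded, and
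$$\sum_kw_k(1+|q_k|)\bar k^{-1/2}\le CK^{-1/2}.$$
Weighted regression of $\xi-q$ on $1$ and $q$, together with Lemma 5, now gives
$$\xi=c_j+d_jq+\gamma_j^*,\qquad|d_j-1|\le CK^{-1/2},\qquad\gamma_j^*\in W_j,\qquad[\gamma_j^*]\le C.$$
Moreover, any $\gamma\in W_j$ with $[\gamma]\le1$ is regular. Indeed, $\gamma-\gamma_{K/2}$ is regular and has weighted mean $-\gamma_{K/2}$.

Define $A_f=b_0+\sum_j(b_j/d_j)(z_j-c_j)$. Then
$$N_f=\sum_j\Big\{\frac{b_j}{d_j}e_j(z_j)+\Big(\gamma_j-\frac{b_j}{d_j}\gamma_j^*\Big)_{k_j(z_j)}\Big\}.\tag{12}$$
Thus $N_f$ is a combination of rounding errors and of *step functions* $\gamma_{k_j(z_j)}$ with $\gamma\in W_j$ and $[\gamma]\le1$. The absolute weights on feature $j$ total at most $Cm_j$, where $m_j=|b_j|+[\gamma_j]$.

*Part (a).* The first claim follows from (11) and Lemma 5. For the second, $E_X(u\mid Z_j)=a_0+a_1Z_j$ with $a_0^2+a_1^2\le\|u\|_2^2$. Rounding errors are therefore covered by (11).

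For a step function $g$, let $\pi_k$ be the $P_X$ probability of cell $k$. Since $\gamma\in W_j$,
$$E_Xg=\sum_k\gamma_k(\pi_k-w_k),$$
$$E_X(Z_jg)=\sum_k\gamma_kq_k(\pi_k-w_k)+\sum_k\gamma_k(\xi_k-q_k)\pi_k-E_X(ge_j).$$
The first expression is $O(\zeta)$ by (9) and Lemma 5. The scores are monotone and $O(\sqrt\ell)$, so summation by parts gives $|\sum_Iq_k(\pi_k-w_k)|\le C(\ell|I|)^{1/2}/K$. The three terms of the second expression are consequently $O(\sqrt\ell\,\zeta)$, $O(\ell/K)$ and $O(\zeta)$.

*Part (b).* Consider the functions $e_j(z_j)$ and $|I|^{-1/2}1\{k_j(z_j)\in I\}$, of which there are at most $pK^2$. Under either class, each has $m$th absolute moment at most $m!\,C^m/K$ for $m\ge2$. By Bernstein's inequality, the expected maximum of their absolute Rademacher averages is at most
$$C\{\sqrt{\ell/(nK)}+\ell/n\}\le C/K.$$
Now apply (12) and Lemma 5, with $\nu_k=n^{-1}\sum_i\sigma_i1\{k_j(Z_{ij})=k\}$.

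*Part (c).* Take $g$ to be the sum of the step terms in (12), and use (11). For the second claim take $b_j=d_ja_j$, $\gamma_j=a_j\gamma_j^*$ and a suitable $b_0$.

*Part (d).* Let $k=k_j(z_j)$ and $k'=k_j(z_j+v_j)$. By the lower bound on cell lengths, the sum of $1/\bar k''$ over cells strictly between them is at most $C\theta$. Hence $\bar k'\asymp\bar k$ and $|k-k'|\le1+C\theta\bar k$. A step function therefore changes by at most $C\{1/\bar k+(\theta/\bar k)^{1/2}\}$.

The rounding error changes by at most $C/\bar k$. For interior cells this follows from their lengths. If an end cell is involved, then $\bar k\le C$ and the change is at most $|\xi_k-\xi_{k'}|+|v_j|\le C$.

With $H=\sum_jm_j/\bar k_j(z_j)$, the Cauchy–Schwarz inequality now gives
$$|N_f(z+v)-N_f(z)|\le C[H+\{\theta J(f)H\}^{1/2}].$$
The square of this increment, truncated at one, is at most $C\{1+\theta J(f)\}H$.

Given $D=t$, $Z_j$ has the law of $\varrho t'+(1-\varrho^2)^{1/2}V$. Here $V$ is standard normal, $\varrho=\mu_j/\Delta$, and $t'=t/\Delta+\Delta/2$ is bounded. The square of this variable is at most $t'^2+V^2$. By Mills' ratio, every half-line therefore has conditional probability at most $C$ times its $P_X$ probability. It follows from (9) that $P_X(\bar k_j\le m\mid D=t)\le Cm/K$. Hence $E_X(H\mid D=t)\le CJ(f)\ell/K$. ∎

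### S.3. Proof of Lemma 2

Let $\mathcal L$ be the expectation of $\mathcal L_n$. Consider functions
$$F=D+a+N_f,\qquad a\text{ affine},\qquad J(f)\le C_1L .$$

*Curvature.* We claim that, if $\epsilon=\|a\|_2\le1/T$,
$$\mathcal L(F)-\mathcal L(D)\ge c\epsilon^2-Cr.\tag{13}$$
Put $\eta=F-D$ and $w=\Lambda(D)$. The logistic loss is conditionally minimized at $D$, and its second derivative satisfies $\Lambda'(D+x)\ge e^{-|x|}\Lambda'(D)$. Also $\Lambda'(D)\,dP=\frac12w\,dP_X$ and $E_P(|D|-T)_+\le1/n$. Therefore
$$\mathcal L(F)-\mathcal L(D)+1/n\ge cE_X\{w\rho_1(\eta)+(|F|-T)_+\}.\tag{14}$$
For every real $u$,
$$u\eta\le w\rho_1(\eta)+\frac{u^2}{2w}+(|F|-T)_++\frac{|u|^3}{w^2}(T+|D|)+|u\eta|1\{|u|>1\}.$$
For $|u|\le w$ this is Fenchel's inequality for $\rho_1$. For $w<|u|\le1$ it follows from $|\eta|\le(|F|-T)_++T+|D|$. For $|u|>1$ it is immediate.

Take $u=\theta a$, with $0<\theta\le1$, and apply $E_X$. By Lemma 1(a), the left side is at least $\theta\epsilon^2-Cr$. All moments of $1/w=1+e^{-D}$ are bounded and $\epsilon T\le1$, so the second and fourth terms total at most $C\theta^2\epsilon^2$. The last term is at most $Cne^{-cT^2}\le1/n$, because $\|\eta\|_2\le Cn$ and $a$ is Gaussian. Choosing $\theta$ to be a small constant and using (14) proves (13).

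*Deviation.* Let $\Psi(\epsilon)$ be the supremum of $|(\mathcal L_n-\mathcal L)(F)-(\mathcal L_n-\mathcal L)(D)|$ over the above functions with $\|a\|_2\le\epsilon$. An affine function has comparable $L^2$ norms under the two classes, and $\varphi$ is 2-Lipschitz. Symmetrization, contraction and Lemma 1(b) give
$$E\Psi(\epsilon)\le C(\epsilon\sqrt{p/n}+L\zeta)\le C\epsilon\sqrt r\qquad(\epsilon\ge\sqrt r).$$
Apply Markov's inequality to $\sum_{i\ge0}2^{-3i/2}\Psi(2^i\sqrt r)$. With probability at least $1-\alpha$,
$$\Psi(\epsilon)\le C\epsilon^{3/2}r^{1/4}\quad\text{for all }\epsilon\ge\sqrt r.\tag{15}$$
We work on this event.

*The fits.* Suppose $|b|_1\le L$ and $|b-\beta|_\Gamma\le1$. Let $f^b$ be given by Lemma 1(c) for $A=b^T(z-\mu/2)$, so that $J(f^b)\le C_1|b|_1$. The logistic excess of $A$ is at most $C|b-\beta|_\Gamma^2$, and $E_P(|A|-T)_+\le1/n$. Lemma 1(c) and (15) yield
$$\mathcal L_n(f^b)-\mathcal L_n(D)\le C(|b-\beta|_\Gamma^2+r).\tag{16}$$
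Using the vector in (5), we obtain $\mathcal L_n(f_i)-\mathcal L_n(D)\le C\delta_i^2$ for $0\le i\le i^*$.

Suppose $\|A_{f_i}-D\|_2>\epsilon=C'\delta_i$. Let $F$ be the point on the segment from $D$ to $f_i$ whose affine error has norm $\epsilon$. Since $\delta_i\le2/\ell$, we have $\epsilon\le1/T$ for large $n$. Convexity, (13) and (15) give
$$c\epsilon^2-Cr-C\epsilon^{3/2}r^{1/4}\le\mathcal L_n(F)-\mathcal L_n(D)\le C\delta_i^2 .$$
This is impossible for a large constant $C'$, which proves the second assertion.

We may now apply (15) to $f_0$ with $\epsilon=C\sqrt r$. It gives $\mathcal L(f_0)-\mathcal L(D)\le Cr$, and Pinsker's inequality proves the first assertion. Together with (14), it also gives $\mathcal L_n(f_0)\ge\mathcal L_n(D)-Cr$.

Finally, let $b'$ attain $\kappa$, so that $|b'|_1\le L\kappa$ and $|b'-\beta|_\Gamma\le\kappa$. If $\delta_i\ge C''\bar\kappa$ for a large $C''$, then $\kappa\le1$, and (16) shows that $f^{b'}$ is feasible in (3). Hence $J(f_i)\le C_1L\kappa$ for these $i$. For the remaining indices use $J(f_i)\le C_1L$. Summing two geometric series proves the third assertion. ∎

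### S.4. Proof of Lemma 3

Fix $i$, and write $f=f_i-f_{i+1}$, $A=A_f$, $M_i=J(f_i)$, $\tau=\tau_i$ and $N_i=N_{f-g_i}$. Then $J(f)\le2M_i$ and $f-g_i=A+N_i$. Lemma 2 gives $\|A\|_2\le C\tau/\ell$. This includes $i=i^*$, for which $\tau\ge\ell$.

Compare $g_i$ with the feasible function supplied by Lemma 1(c). Since $\rho_\tau$ is $\tau$-Lipschitz, symmetrization, contraction and Lemma 1(b) give
$$E_3E_X\{\rho_\tau(A+N_i)-\rho_\tau(A)\}\le C\tau M_i\zeta .$$
For real $a$ and $x$,
$$\rho_{\tau/2}(x)\le\rho_\tau(a+x)-\rho_\tau(a)-ax+4|ax|1\{|a|>\tau/2\}.$$
For $|a|\le\tau/2$ this follows by comparing second derivatives in $x$. Otherwise it follows from the Lipschitz bounds.

By Lemma 1(a), $|E_X(AN_i)|\le C\tau M_i\zeta$. By the same lemma and the Gaussian tail of $A$,
$$E_X\big[|AN_i|;\,|A|>\tau/2\big]\le C\tau M_ie^{-c\ell^2}.$$
Hence $E_3E_X\rho_{\tau/2}(N_i)\le C\tau M_i\zeta$.

Split $N_i=N_i'+N_i''$, where $N_i'=N_i1\{|N_i|\le\tau_i/2\}$. Then
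$$E_3E_X(N_i')^2\le C\ell^2\delta_iM_i\zeta,\qquad E_3E_X|N_i''|\le CM_i\zeta .$$
Summing over $i$ gives $N=N'+N''$. Minkowski's inequality and Lemma 2 give $E_3E_X(N')^2\le C\ell^2L\bar\kappa\zeta$. Since $i^*\le C\ell$, we also have $E_3E_X|N''|\le C\ell L\zeta$. To finish, use
$$\min(N^2,\bar\kappa|N|)\le4(N')^2+2\bar\kappa|N''|.\qquad∎$$

### S.5. Proof of Lemma 4

As a function of $\beta$, $\kappa$ is a norm whose dual norm is $\max\{(v^T\Gamma^{-1}v)^{1/2},L|v|_\infty\}$. So there is a vector $v$ with
$$\beta^Tv=\kappa,\qquad v^T\Gamma^{-1}v\le1,\qquad|v|_\infty\le1/L .$$
Put $G=\min(N^2,\kappa^2)$. Let $Z$ have its conditional law given $D=t$, and let $0\le x\le\ell^{-1/2}$.

The law of $Z+xv$ is the conditional law given $D=t+x\kappa$, translated within that hyperplane by a vector of Mahalanobis length at most $\ell^{-1/2}$. Under the translated law, the likelihood ratio of the two exceeds $e^3$ with probability at most $\Phi(-2\sqrt\ell)\le n^{-2}$. Thus
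$$EG(Z+xv)\le e^3E_X(G\mid D=t+x\kappa)+Cn^{-2}.$$
Since $J(\tilde f)\le C\ell L$, Lemma 1(d) with $\theta=1/L$ gives
$$EG(Z)\le2EG(Z+xv)+C\ell L\zeta .$$
Average over $x$. The values $t+x\kappa$ fill an interval of length $\kappa/\sqrt\ell$ on which the density of $D$ is bounded below. The average of $E_X(G\mid D=t+x\kappa)$ is therefore at most $C\sqrt\ell\,E_XG/\kappa$. ∎

### S.6. Proof of Theorem 1

Condition (5) implies $p\le n$. Work on the events of Lemmas 1 and 2. We have $\tilde f=D+a+N$, where $a=A_{f_0}-D$ and $\|a\|_2\le C\sqrt r$.

Suppose the CSD rule disagrees with the Bayes rule. If $|f_0|>1$ or $|D|>2$, then $|\Lambda(f_0)-\Lambda(D)|\ge c$, and this event has $P$ probability at most $Cr$. Otherwise $|D|\le|a|+|N|$. By (1),
$$R_n-R\le Cr+CE_X\big[|D|;\,|D|\le2|a|\big]+CE_X\big[|D|;\,|D|\le\min(2,2|N|)\big].$$

Write $a=a_1D+V$ with $V$ independent of $D$. Then $|a_1|+\|V\|_2\le C\sqrt r$, so $|D|\le2|a|$ implies $|D|\le4|V|$. Since $D$ has a bounded density, the first expectation is at most $C\|V\|_2^2\le Cr$.

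Split the second expectation into three ranges.

* The range $|D|\le\sqrt r$ contributes at most $Cr$.
* On $\bar\kappa\le|D|\le2|N|$ we have $|D|\le4\min(N^2,\bar\kappa|N|)/\bar\kappa$. By Lemma 3, the contribution has $E_3$ expectation at most $C\ell^2L\zeta$.
* The range $\sqrt r<|D|<\bar\kappa$ is empty unless $\bar\kappa=\kappa$. In that case Markov's inequality bounds its contribution by
$$C\int_{\sqrt r<|t|<\min(\kappa,2)}\frac{E_X\{\min(N^2,\kappa^2)\mid D=t\}}{|t|}\,dt .$$
Since $\min(N^2,\kappa^2)\le\min(N^2,\kappa|N|)$, Lemmas 3 and 4 bound the $E_3$ expectation of this integral by $C\ell^{7/2}L\zeta$.

Finally, $\ell^{7/2}L\zeta\le L\ell^8/n\le r$. Markov's inequality over block 3 completes the proof. ∎

### S.7. Proofs of Proposition 2 and Theorem 2

The features in a set $S$ follow a transnormal model. Its discriminant direction $\beta^S$, padded with zeros, is the $|\cdot|_\Gamma$ projection of $\beta$ onto vectors supported on $S$. Thus, for $b$ supported on $S$,
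$$|b-\beta|_\Gamma^2=|b-\beta^S|_\Gamma^2+|\beta^S-\beta|_\Gamma^2,\qquad\Delta_S^2=\Delta^2-|\beta^S-\beta|_\Gamma^2.\tag{17}$$
Put $d_S^2=E_P\{\Lambda(f_0^S)-\Lambda(D)\}^2$. Choose $S_0$ of size $s$ containing the support of the vector in (6). By (17), its submodel satisfies (5), and Assumption 1 with $B/2$ in place of $B$. Its Bayes discriminant is within $O(\sqrt r)$ of $D$ in $L^2(P)$. Lemma 2 therefore gives $d_{S_0}^2=O_P(r)$.

Condition on blocks 1 and 2. Subtract from each summand of the selection criterion its value at $D$. The differences are bounded, with mean $2d_S^2$ and variance at most $Cd_S^2$. Bernstein's inequality and a union bound over at most $(ep/s)^s$ sets give, with probability at least $1-\alpha/2$,
$$d_{\hat S}^2\le3d_{S_0}^2+Cs\log(ep/s)/n .$$
Hence $d_{\hat S}^2=O_P(r)$.

We extract a linear direction from $f=f_0^{\hat S}$ by Gaussian integration by parts (Stein's identity). Put
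$$a^*=\Gamma^{-1}E_X\{Z\Lambda(f(Z))\},\qquad c_*=E_X\Lambda'(D)\ge c .$$
The same formula with $D$ in place of $f$ gives $c_*\beta$. By Bessel's inequality,
$$|a^*-c_*\beta|_\Gamma\le\|\Lambda(f)-\Lambda(D)\|_2\le\sqrt2\,d_{\hat S}.$$
Integration by parts in $z_j$ shows that $a_j^*=0$ for $j\notin\hat S$.

For $j\in\hat S$, let $x_{jk}$ be the boundary between cells $k$ and $k+1$. By (10) and the definition of $[\cdot]$, the jump of $f$ there is at most $Cm_j/\bar k$, where $m_j=|b_j|+[\gamma_j]$. Integration by parts gives
$$|a_j^*|\le Cm_j\sum_k\phi(x_{jk})/\bar k .$$
Apply (8) to all $p$ features, noting that $\log(np)/n\le r$. It gives $\Phi(-|x_{jk}|)\le C(\bar k/K+r)$. Since $\phi(x)\le C\Phi(-|x|)^{1/2}$, the last sum is at most $C(1+\ell\sqrt r)\le C$. Therefore $a=a^*/c_*$ has $|a|_1\le C_2L$, with $C_2$ depending only on $U$. This proves Proposition 2.

Now condition on blocks 1–3 and on the event of the proposition. By (17), the submodel on $\hat S$ satisfies (5) with parameters $(C_2L,C_2r)$. It has $B/2\le\Delta_{\hat S}\le U$ and Bayes risk at most $R+Cr$. Theorem 1, applied to blocks 4–6, proves Theorem 2. ∎

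### S.8. Proof of Theorem 3

In this proof and the next, unspecified features are independent standard normal variables in both classes, and $c_0$ is a small constant.

*The bound (7).* The classes $\Theta(s,L)$ increase with $L$, so we may assume $L\le Bn$. Put $\sigma=2B/L\le1/2$ and $\varrho=(1-\sigma^2)^{1/2}$. Take $\Gamma_{12}=\varrho$ and $\mu=(0,\sigma B)^T$. Then $\Delta=B$ and $\beta=(B/\sigma)(-\varrho,1)^T$, so $|\beta|_1\le L$.

Let
$$x_*=\min\{1/\sigma,\sqrt{\log(en\sigma)}\},\qquad m=\lfloor x_*/\sigma\rfloor,\qquad I_k=[k\sigma,(k+1)\sigma]\quad(0\le k<m).$$
On $I_k$ the density $\phi$ varies by a bounded factor. The standard normal probability $\pi_k$ of $I_k$ satisfies $n\pi_k\ge c\sqrt{n\sigma}\ge c$. Set $a_k=\{c_0/(n\pi_k)\}^{1/2}\le1$.

Choose a smooth $\psi\ge0$ supported on $[0,1]$, with $|\psi'|\le1/2$ and $\psi\ge c$ on $[1/3,2/3]$. For $\omega\in\{0,1\}^m$ take
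$$h_1(x)=x+\sigma\sum_k\omega_ka_k\psi(x/\sigma-k),\qquad h_2(x)=x .$$
Each $h_1$ is strictly increasing and maps every $I_k$ onto itself.

Changing $\omega_k$ affects the class densities only on the strip $z_1\in I_k$. There it multiplies the density of $z_1$ by $1+O(a_k)$, and it moves the conditional mean of $z_2$ by $O(a_k)$ standard deviations. The squared Hellinger distance per observation is thus at most $Ca_k^2\pi_k=Cc_0/n$. For small $c_0$, neighbouring training distributions are within $1/2$ in total variation.

On the middle third of the strip, the two Bayes boundaries $z_2=\varrho h_1(z_1)+\sigma B/2$ are at vertical distance of order $\sigma a_k$. Consider the middle third of this gap. Its area is at least $c\sigma^2a_k$, and both class X densities are at least $c\pi_k/\sigma^2$ on it. The two discriminants there have opposite signs and absolute values at least $ca_k$. By (1), for any classifier, the contributions of the strip to the excess risk under $\omega_k=0$ and under $\omega_k=1$ sum to at least $ca_k^2\pi_k=c'/n$.

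Let $\hat\omega_k$ be the value with the smaller contribution. Then
$$R_n-R\ge\frac{c'}{2n}\sum_k1\{\hat\omega_k\ne\omega_k\}.$$
Under the uniform prior on $\omega$, each indicator has expectation at least $1/4$. For some $\omega$, the sum is therefore at least $m/8$ with probability at least $1/8$. This proves (7).

*The sparsity bound.* This is the usual Gaussian argument; compare Cai & Zhang (2019). By (7), we may assume that $s\log(ep/s)$ exceeds a large constant.

The sparse Varshamov–Gilbert bound (Massart, 2007) provides at least $\exp\{cs\log(ep/s)\}$ vectors $\omega\in\{0,\pm1\}^{p-1}$ with $|\omega|_0\le s-1$ and pairwise squared distances at least $cs$. Take $h$ to be the identity, $\Gamma=I$, and
$$\mu=(\mu_1,\epsilon\omega^T)^T,\qquad\epsilon^2=c_0\min\{\log(ep/s)/n,1/s\},$$
where $\mu_1>0$ makes $|\mu|_2=B$. By hypothesis, $|\beta|_1\le B+s\epsilon\le L$.

Consider two of these models, with discriminants $D,D'$ and $d=|\mu-\mu'|_2$. The variables $D+D'$ and $D-D'$ are independent under their common $P_X$. So the event $\{|D+D'|\le d,\ 2d\le D-D'\le3d\}$ has probability at least $cd$. On it, $D\ge d/2$ and $D'\le-d/2$. By (1), the two excess risks of any classifier sum to at least $cd^2\ge c's\epsilon^2$.

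The Kullback–Leibler divergences between training distributions are at most $Cns\epsilon^2\le Cc_0s\log(ep/s)$. Fano's inequality completes the proof. ∎

### S.9. Proof of Theorem 4

We show that an accurate marginal rule would distinguish two transformations from one feature alone, which is impossible. The comparison of points below resembles the cancellation conditions of additive measurement (Luce & Tukey, 1964).

*Two models.* Put $\sigma=3B/L\le3/4$ and $\varrho=\{(1-\sigma^2)/2\}^{1/2}$. Let the latent variables $Z_1,Z_2$ be independent standard normal, and let
$$Z_3=\varrho(Z_1+Z_2)+\sigma V .$$
Here $V$ is independent of them, with law $N(0,1)$ in class X and $N(B,1)$ in class Y. Then $\Delta=B$ and $\beta=(B/\sigma)(-\varrho,-\varrho,1)^T$, so $|\beta|_1\le L$.

Let $h_2,h_3$ be the identity. Take a smooth compactly supported $\psi$ with $\psi(x)=x^2$ on $[-1,2]$. Define two models, indexed by $\pm$, by
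$$h_1(x)=x\pm a\psi(x),\qquad a=c_0\min(n^{-1/2},\sigma).$$
For small $c_0$ we have $1/2\le h_1'\le3/2$. The densities $h_1'\phi(h_1)$ of feature 1 are at Hellinger distance $O(a)$. Hence the two laws of the training data for that feature are within $1/4$ in total variation.

Write $z_3=\varrho y+\sigma B/2$ and use coordinates $(z_1,z_2,y)$. Then $D=B\varrho G/\sigma$, where $G=y-h_1(z_1)-z_2$.

*Six test points.* Independently of the data, draw $t,w$ uniformly from $[0,1]$ and $\theta$ uniformly from $[a/4,3a/4]$. Consider
$$z^1=(t-1,w,y),\quad z^2=(t+1,w',y'),\quad z^3=(t,w',y),\quad z^4=(t,w,y'),$$
$$z^5=(t,w,y''),\qquad z^6=(t+2a,w,y'').$$
All six share one independent standard normal draw of the remaining features. Write $G_i=G(z^i)$, and choose $y,w',y',y''$ so that
$$G_1=\mp\theta,\qquad G_3=G_4=\pm(a-\theta),\qquad G_5=\theta .$$
Since
$$G_1+G_2-G_3-G_4=-\{h_1(t-1)+h_1(t+1)-2h_1(t)\}=\mp2a,$$
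we have $G_2=\mp\theta$. Also $-3a\le G_6\le-a/4$.

For each point, $(z_1,z_2,G)$ is the image of $(t,w,\theta)$ under an injective map with Jacobian of absolute value one. Its density is therefore at most $2/a$, and it lies in a bounded set on which $a/4\le|G|\le3a$. On that set, the $P_X$ density of $(z_1,z_2,G)$ is at least $c/\sigma$, and $|e^D-1|\ge ca/\sigma$. By (1), given the training data, the probability that the rule disagrees with the Bayes rule at any of the six points is at most
$$C(\sigma/a)^2(R_n-R).\tag{18}$$

*The test.* Suppose the two rules agree at all six points, and let $f$ be the fitted discriminant. By additivity,
$$f(z^1)+f(z^2)-f(z^3)-f(z^4)=\hat b_1\{\hat h_1(t-1)+\hat h_1(t+1)-2\hat h_1(t)\}.$$
This is negative in the plus model and positive in the minus model. In both models,
$$f(z^6)-f(z^5)=\hat b_1\{\hat h_1(t+2a)-\hat h_1(t)\}<0 .$$
Hence
$$\Xi=\{\hat h_1(t-1)+\hat h_1(t+1)-2\hat h_1(t)\}\{\hat h_1(t+2a)-\hat h_1(t)\}$$
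is positive in the plus model and negative in the minus model.

Choose $c_1$ so that (18) is at most $1/8$ when $R_n-R<c_1(a/\sigma)^2$. Suppose the event $R_n-R\ge c_1(a/\sigma)^2$ had probability below $1/4$ in both models. Then $\Xi>0$ would have probability above $5/8$ in the plus model and below $3/8$ in the minus model. But $\Xi$ depends only on $t$ and the training data for feature 1, so this contradicts the total variation bound. Since $(a/\sigma)^2\asymp\min(1,L^2/n)$, the theorem follows. ∎
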